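# Average-Case Complexity of the Subclass Problem for Stable Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A subclass is a maximal set of positive training samples whose bounding hyper-rectangle contains no negative sample. Kudo and Shimbo proved that finding a large subclass is NP-hard and asked how hard the problem is on average. We take $n$ positive and $\lceil\lambda n\rceil$ negative samples uniformly from $[0,1]^d$, where $n^\alpha\le d\le n^{1-\alpha}$ and $\alpha>0$, $\lambda\ge1$ are fixed. The largest subclass then has size of order $d\ln\ln n$. We show that algorithms whose output is insensitive to slight resampling of the input reach only size $O(d)$. This covers normalized, randomly rounded polynomials of degree $o(d/(\ln\ln n)^4)$. For the narrower class of stable algorithms, the attainable size is $(8+o(1))\,d/\ln\lambda$ as $\lambda\to\infty$, and a linear-time greedy algorithm reaches it. The hardness results use no complexity assumption, but they concern only these classes of algorithms.

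## 1. Introduction

A rule-based classifier describes a class by hyper-rectangles that cover many of its samples and none of the others. Kudo and Shimbo [1] studied the construction of such rectangles as the *subclass problem* and proved it NP-hard by a reduction from CLIQUE. The optimization version is also called the maximum box problem [2], and it is W[1]-hard with respect to the dimension [3].

Two questions were left in [1]. The first, #P-hardness, follows from the reduction given there: it maps maximal cliques to subclasses, and counting maximal cliques is #P-complete [4]. The second is the complexity on average, which the authors expected to be lower than in the worst case. For random points, the closest results we know bound the volume of the largest empty box [5, 6]. They do not say how large a box an algorithm can find.

In this paper, we treat the second question for uniformly random samples in high dimension and for noise-stable algorithms. We prove that these algorithms miss the optimum by an unbounded factor, of order $\ln\ln n$. We also find their threshold, with its leading constant, when the ratio of the class sizes is large.

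Lower bounds of this kind originate in the overlap gap method of Gamarnik and Sudan [7]. Sharp thresholds are known for independent sets [8, 9], for Lipschitz algorithms in spin glasses [10], and for online algorithms seeking a dense submatrix [11]. We use Wein's choice of checkpoints along a resampling path [9], a correlation inequality of Huang and Sellke [12], and binary-tree renormalization from percolation theory (see [13]). The main new step is a reduction from one stable algorithm to another that returns a slightly smaller but much denser set. It needs no Lipschitz, concentration or online assumption.

## 2. Preparation

In this section, we fix notation and prove three lemmas.

**2.1. Notation.** Limits are taken as $n\to\infty$ with $n^\alpha\le d\le n^{1-\alpha}$, where $0<\alpha<1/2$ and all other parameters are fixed. "With high probability" (w.h.p.) means with probability tending to 1. The letters $C,C_0,C_1,C_2$ denote absolute constants, and $C$ may change from line to line.

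A *box* is a product of closed intervals. For a finite set $P$, $\mathrm{Rect}(P)$ is the smallest box containing $P$, and $\mathrm{vol}\,P$ is the volume of that box.

**2.2. Boxes.** Let $B\vee B'$ be the smallest box containing $B$ and $B'$. For two intervals that meet, the lengths of the hull and the intersection have the same sum as the two original lengths, and are at least as far apart. Hence
$$\mathrm{vol}(B\vee B')\,\mathrm{vol}(B\cap B')\le \mathrm{vol}\,B\;\mathrm{vol}\,B'. \tag{1}$$
For boxes of positive volume, put
$$\rho(B,B')=\ln\frac{\mathrm{vol}(B\vee B')^2}{\mathrm{vol}\,B\;\mathrm{vol}\,B'} .$$
This is a metric; the triangle inequality follows by applying (1) to $B\vee B'$ and $B'\vee B''$. It is a sum of one-dimensional distances. For nested boxes it is the logarithm of the ratio of the volumes. By (1),
$$\mathrm{vol}(B\cap B')\le\sqrt{\mathrm{vol}\,B\;\mathrm{vol}\,B'}\;e^{-\rho(B,B')/2}. \tag{2}$$

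The boxes of a given volume inside a given box form a path-connected family. So do the boxes of a given volume that lie in the unit cube and contain a given set. In both cases the logarithms of the side lengths range over a convex set, and each left endpoint ranges over an interval that depends continuously on the side length.

The next lemma is a local version of the approximating families in [6].

**Lemma 2.1.** *For a box $B$ and $1\le r\le d$, there is a family $\mathcal N(B,r)$ of at most $(Cr)^{3d}$ boxes with the following property. Every $B'$ with $\rho(B,B')\le r$ contains a member and is contained in a member, both within distance $1$ of $B'$.*

*Proof.* Rescale so that $B=[0,1]^d$. Let $\rho_i$ be the distance in coordinate $i$, and put $a_i=\lfloor d\rho_i\rfloor+1$. Since $\sum a_i\le 2dr$, there are at most $(2er)^d$ vectors $(a_i)$.

Put $t=a_i/d$. The $i$-th side of $B'$ has length at least $e^{-t}$, and its hull with $[0,1]$ has length at most $e^t$. So its endpoints are within $2te^t$ of $0$ and $1$, respectively. Round them inward or outward to multiples of $e^{-t}/(4d)$. The length changes by a factor between $e^{-1/d}$ and $e^{1/d}$, and each endpoint takes at most $19a_ie^{2t}$ values. Finally, $\prod_i(19a_ie^{2a_i/d})^2\le(38r)^{2d}e^{8r}$. □

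**Lemma 2.2.** *Let $\Delta>0$ and $\mathrm{vol}\,B\ge ve^{-\Delta}$. If $X$ consists of $b\ge1$ independent uniform points of the unit cube, then*
$$\Pr[\mathrm{vol}(B\vee\mathrm{Rect}(X))\le v]\le v^b\exp\sqrt{8db\Delta}.$$

*Proof.* Let $\tau>0$. For $x\in\mathbf R^b$, let $H(x)$ be the length of the hull of $[0,1]$ and $x_1,\dots,x_b$. Splitting according to whether the hull extends $[0,1]$ on no side, one side or both sides gives
$$\int_{\mathbf R^b}H^{-b-\tau}=1+\frac{2b}{\tau}+\frac{b(b-1)}{\tau(\tau+1)}\le e^{2b/\tau}.$$
By scaling and Markov's inequality, the probability is at most
$$v^{b+\tau}(\mathrm{vol}\,B)^{-\tau}e^{2db/\tau}\le v^be^{\tau\Delta+2db/\tau}.$$
Take $\tau=\sqrt{2db/\Delta}$. □

**2.3. Stable algorithms.** An *input* $S$ consists of a list of positive samples, a list of negative samples and an independent random seed. The samples are independent and uniform in $[0,1]^d$. A position in a list is a *row*. An *algorithm* is a measurable map, one for each $n$, from inputs to subsets of the positive samples. Its running time is not restricted.

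Let $S^\varepsilon$ be obtained by replacing each sample, independently with probability $\varepsilon$, by a new uniform point. The seed is kept. Put $\varepsilon_*=(\ln\ln n)^4/d$.

**Definition 2.3.** For a sequence $\varepsilon=\varepsilon_n$, an algorithm $A$ is *$\varepsilon$-stable* if $|A(S)\,\triangle\,A(S^\varepsilon)|/d\to0$ in probability. It is *stable* if this holds for every sequence $\varepsilon\to0$. It is *weakly stable* if this holds for some sequence $\varepsilon\ge\varepsilon_*$.

Low-degree polynomials are the standard example [9, 12, 14]. Let $f$ map inputs to $\mathbf R^n$ with $\mathbf E\|f\|^2=O(d)$, and let each $f_i$ be a sum of functions of at most $D$ samples. Select the $i$-th positive sample if $f_i$ exceeds an independent uniform threshold in $[1/2,1]$. The Hoeffding decomposition gives
$$\mathbf E\|f(S)-f(S^\varepsilon)\|^2\le 2D\varepsilon\,\mathbf E\|f\|^2 .$$
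On average only $O(d)$ components exceed $1/2$. By Cauchy–Schwarz, the expected change of the output is therefore $O(d\sqrt{D\varepsilon}+d\varepsilon)$. So the algorithm is stable if $D$ is bounded, and weakly stable if $D=o(d/(\ln\ln n)^4)$.

A *walk of rate $\varepsilon$* is a sequence of inputs $S_0,S_1,\dots$ with $S_{t+1}=S_t^\varepsilon$.

**Lemma 2.4** (cf. [12]). *Suppose that $\Pr[S\in G]\ge p$ and $\Pr[|A(S)\triangle A(S^\varepsilon)|>\sigma]\le p^2/2$. Let $T>0$ be even. With probability at least $(p^2/2)^T$, all of $S_0,\dots,S_T$ lie in $G$ and consecutive outputs differ in at most $\sigma$ points.*

*Proof.* Let $K$ be the transition operator restricted to steps with both ends in $G$ and with outputs differing in at most $\sigma$ points. It is self-adjoint. Given the seed, the set of kept rows and their values, $S$ and $S^\varepsilon$ are independent and identically distributed. Thus both lie in $G$ with probability at least $p^2$, and $\langle1,K1\rangle\ge p^2/2$. The required probability is $\langle1,K^T1\rangle$. It is at least $\langle1,K1\rangle^T$ by the spectral theorem and Jensen's inequality. □

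## 3. Random Subclass Problem

In this section, we state the problem and the results. Following [1], a set $P\subseteq S^+$ is *exclusive* if $\mathrm{Rect}(P)$ contains no point of $S^-$. A *subclass* is a maximal exclusive subset. The average-case form of the problem EX of [1] is as follows.

**RANDOM_EX** (with $K$)

INSTANCE: $n$ positive samples $S^+$ and $m=\lceil\lambda n\rceil$ negative samples $S^-$, independent and uniform in $[0,1]^d$, where $n^\alpha\le d\le n^{1-\alpha}$.

QUESTION: Find an exclusive subset of size $K$ or more.

Every subclass is exclusive, and one pass over $S^+$ extends any exclusive subset to a subclass in polynomial time.

**Theorem 3.1.** *Fix $\lambda\ge1$. The following hold for* RANDOM_EX.

1. *W.h.p. the largest subclass has size $(2+o(1))\,d\ln\ln n/\ln(1+\lambda)$.*
2. *A stable algorithm using $O(nd)$ arithmetic operations finds w.h.p. an exclusive subset of size $\Omega(d)$.*
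3. *There is a constant $\kappa(\lambda)$ such that every weakly stable algorithm finds an exclusive subset of size $\kappa(\lambda)d$ or more with probability tending to $0$.*

**Theorem 3.2.** *For every $\delta>0$ there is $\lambda_0$ such that the following hold for* RANDOM_EX *with any fixed $\lambda\ge\lambda_0$.*

1. *A stable algorithm using $O(nd)$ arithmetic operations finds w.h.p. an exclusive subset of size $(8-\delta)d/\ln\lambda$ or more.*
2. *Every stable algorithm finds an exclusive subset of size $(8+\delta)d/\ln\lambda$ or more with probability tending to $0$.*

Below, $\gamma\in(0,1/100)$ is an arbitrarily small constant, and
$$\ell=\ln\lambda,\qquad v(z)=\frac dn\,e^{-z}.$$

## 4. Outline of Proof

A box of volume $v(z)$ contains about $de^{\ell-z}$ negative samples. They are cheap to remove when $z$ is somewhat larger than $\ell$. A greedy algorithm can add $b$ positive samples while lowering $z$ by about $bz^2/(8d)$. Thus $1/z$ grows by $1/(8d)$ per sample, and it reaches $1/\ell$ after $8d/\ell$ samples. Section 5 proves this and computes the optimum.

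For hardness, we run the algorithm along a walk. Section 6 shows that exceptional boxes, although they exist, do not form long connected chains. A weakly stable algorithm would trace such a chain. Hence it can find neither a very large empty box nor a very dense set of positive samples.

Section 7 reverses the greedy process. From any stable algorithm we build another that returns about $b$ fewer samples and raises $z$ by about $bz^2/(8d)$. If the original size exceeds $8d/\ell$ by a fixed proportion, we obtain
$$\text{exclusive}\ \xrightarrow{\text{Lemma 6.2}}\ z\approx\ell\ \xrightarrow{\text{Lemma 7.1, repeated}}\ z\ge\ell^{1.1}\ \xrightarrow{\text{Lemma 6.3}}\ \text{contradiction}.$$

## 5. Construction of Exclusive Subsets

In this section, we prove Theorem 3.1(1), (2) and Theorem 3.2(1). Reserve $g=\lceil\gamma d\rceil$ coordinates. The boxes we construct constrain only the other $d'=d-g$ coordinates.

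**5.1. Cleaning.** Let $P$ be a set of positive samples in a box $B$ that contains $t=O(d)$ negative samples. For each such negative sample $\mathbf y$, take the reserved coordinate in which $\mathbf y$ is largest. Delete from $P$ every sample that is at least as large as $\mathbf y$ in that coordinate. What remains is exclusive. This way of cutting off points comes from [5].

Suppose that $B$ and $P$ do not depend on the reserved coordinates, and that $|P|\to\infty$. The $t$ cut lengths are independent, with mean at most $1/g$ and variance at most $1/g^2$. Given the cuts, the samples of $P$ are deleted independently, each with probability at most the sum of these lengths. Hence w.h.p. cleaning deletes a fraction at most $t/g+o(1)$ of $P$.

For Theorem 3.1(2), let $B_0$ be the central cube of volume $g/(4m)$, and clean the set of all positive samples in it. W.h.p. at least $\gamma d/(8\lambda)$ samples remain. Stability is shown in Section 5.3.

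**5.2. The greedy algorithm.** Let $\ell$ be large in terms of $\gamma$. Put
$$b=\lceil d/\ell^3\rceil,\qquad J=\lfloor8(1-6\gamma)\ell^2\rfloor .$$
For $B=\prod I_i$, define the score $\pi(\mathbf x,B)=\sum_{i\le d'}\mathrm{dist}(x_i,I_i)/|I_i|$. As in the greedy submatrix procedure of [15], we use a new batch in each round.

1. Let $B_0$ be the central cube of volume $v(\ell^2)$. Form $J$ disjoint batches of $\lfloor n/J\rfloor$ positive rows.
2. For $j=1,\dots,J$, select the $b$ samples of batch $j$ with the smallest scores $\pi(\cdot,B_{j-1})$, breaking ties by row. Let $B_j$ be the smallest box containing them and $B_{j-1}$.
3. Clean the set of selected samples in $B_J$.

This takes $O(nd)$ operations. Write $\mathrm{vol}\,B_j=v(z_j)$. We show by induction that w.h.p. all selected scores are at most $\ell^4/d$ and
$$\frac1{z_j}\le\frac1{\ell^2}+j\,\frac{(1+\gamma)^3b}{8d'}\le\frac1{(1+\gamma)\ell}. \tag{3}$$
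The second inequality holds for $j\le J$ by the choice of $J$.

Let $z=z_{j-1}\in[\ell,\ell^2]$, $w=(1+\gamma)z/2$ and $\omega=w^2/(2d')\le\ell^4/d$. The faces of $B_0$ are at distance $\Omega(\ln n/d)$ from those of the unit cube, and they have since moved by $O(1/d)$. So the region $\{\pi(\cdot,B_{j-1})\le\omega\}$ lies in the cube. Its volume is
$$v(z)\sum_{q}\binom{d'}q\frac{(2\omega)^q}{q!}.$$
The term $q=\lfloor w\rfloor$ of the sum is $(1-o(1))w^{2q}/q!^2$. By Stirling's formula this is at least $e^{(1+\gamma/2)z}$. The region therefore contains on average at least $(1-o(1))(d/J)e^{\gamma\ell/2}\ge2b$ samples of batch $j$, and w.h.p. at least $b$.

It follows that $\mathrm{vol}\,B_j\le e^{b\omega}\,\mathrm{vol}\,B_{j-1}$, that is, $z_j\ge z-b\omega$. Since $b\omega/z\le1/\ell$, this gives (3).

By (3), w.h.p. $B_J$ contains at most $2d\lambda^{-\gamma}$ negative samples. Cleaning then leaves at least $8(1-7\gamma)d/\ell$ samples.

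**5.3. Stability.** Let $\varepsilon\to0$, and run the algorithm on $S$ and on $S^\varepsilon$. W.h.p. all boxes of both runs lie in a fixed central cube $B^*$ whose side is $1+O(1/d)$ times that of $B_0$. Its volume is $O(d/n)$.

Form a graph whose vertices are the $d'$ coordinates and the samples of either input that lie in $B^*$. Join a sample to each coordinate in which it lies outside $B_0$. Join a negative sample to each positive sample that its cut would delete.

The number of vertices is $O(d)$ w.h.p. A given edge is present with probability $O(1/d)$, and two given edges at one vertex with probability $O(1/d^2)$. For two cuts deleting the same $\mathbf x$, this follows because one cut does so with conditional probability $g^{-1}\sum x_i^g$, summed over the reserved coordinates. Thus the sum of the squared degrees is $O(d)$ in probability. By Cauchy–Schwarz, any $o(d)$ vertices have $o(d)$ neighbors.

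Only $o(d)$ vertices are samples belonging to just one input. Suppose that the two boxes $B_{j-1}$ differ in $o(d)$ coordinates. Scores can differ only at neighbors of these coordinates, so the two selections differ in $o(d)$ samples. A further coordinate in which the boxes $B_j$ differ must be a neighbor of one of these samples.

By induction, the selected sets and the sets of negative samples in $B_J$ differ in $o(d)$ points. Taking neighbors once more, so do the outputs. The same argument without the rounds applies to the algorithm of Section 5.1. This proves Theorem 3.1(2) and Theorem 3.2(1). □

**5.4. The optimum.** Put $L=\ln n$, $\nu=n+m$ and $p=n/\nu$.

*Upper bound.* Let $k=\lceil(2+\gamma)d\ln L/\ln(1+\lambda)\rceil$. Given an exclusive subset of size $k$ or more, take the $k$ samples of its box with the smallest first coordinates. Their own box contains no other sample.

The expected number of such sets of $k$ positive samples is $\binom nk\mathbf E(1-V)^{\nu-k}$, where $V$ is a product of $d$ independent $\mathrm{Beta}(k-1,2)$ variables. Put $q=\lceil d/L\rceil+1$ and $\theta=k-q$. Then
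$$(1-V)^{\nu-k}\le\Big(\frac{k}{e(\nu-k)V}\Big)^{\theta},\qquad \mathbf EV^{-\theta}=\Big(\frac{k(k-1)}{q(q-1)}\Big)^d .$$
So the expected number is at most
$$\Big(\frac n{\nu-k}\Big)^k(e\nu)^q\Big(\frac{kL}d\Big)^{2d}=e^{-(\gamma+o(1))d\ln L}\to0 .$$

*Lower bound.* Now let $k=2(1-4\gamma)d\ln L/\ln(1+\lambda)$ and $q=\lfloor L^{1-\gamma}\rfloor$. Consider the boxes
$$\prod_{i\le d'}\big[\,c_iu/2,\ c_iu/2+e^{-(q+a_i)u}\,\big],\qquad a_i,c_i\in\{1,\dots,q\},$$
for which $\sum a_i$ takes its most frequent value. There are at least $q^{2d'}/(qd)$ of them. Choose $u$ so that their common volume is $k/\nu$. Then $u=\Theta(L/(qd))$, and the boxes lie in the cube because $qu/2\le1-e^{-qu}$.

Call two of these boxes *close* if they differ in fewer than $\gamma d$ coordinates. The fraction of close pairs is at most
$$qd\,2^dq^{2\gamma d-2d'}\le e^{-2(1-3\gamma)d\ln L}.$$
Each coordinate in which two boxes differ adds at least $u/2$ to $\rho$. So a pair that is not close has $\rho=\Omega(L^\gamma)$, and by (2) its intersection has volume at most $d/(\nu L)$.

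Take $\nu$ uniform points, and label each positive independently with probability $p$. Let $\nu_B$ be the number of points in $B$. Call $B$ *regular* if $|\nu_B-k|\le k^{2/3}$. W.h.p. at least half of the boxes are regular. Let $W$ be the average over all the boxes of
$$p^{-\nu_B}\,\mathbf 1[B\text{ is regular and contains no negative point}].$$

Given the positions, $\mathbf EW$ is the fraction of regular boxes. Likewise $\mathbf EW^2$ is the average over pairs of $p^{-\nu_{B\cap B'}}\mathbf 1[\text{both are regular}]$. Close pairs contribute at most 1 to this average. For any other pair, the term has mean $e^{O(d/L)}$ over the positions. By Markov's inequality and the second moment method, w.h.p. the positions satisfy
$$\Pr[W>0\mid\text{positions}]\ge e^{-O(d/L)}.$$

We use the following case of Talagrand's convex distance inequality [16]. Let $E,E'$ be events in a product space. Suppose that each point of $E$ has a set of at most $2k$ coordinates on which it disagrees with every point of $E'$ in at least $t$ places. Then $\Pr[E]\Pr[E']\le e^{-t^2/(8k)}$.

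Apply this to the labels with $t=d/\ln L$. Take $E=\{W>0\}$, and let $E'$ say that every regular box contains at least $t$ negative points. Since $t^2/k=\Omega(d/(\ln L)^3)$, we obtain $\Pr[E']\le e^{-\sqrt d}$.

Exactly $n$ labels are positive with probability at least $1/(\nu+1)$, independently of the positions. Conditioning on this event gives our instance. Hence w.h.p. some box contains $(1-o(1))k$ positive and fewer than $t$ negative samples. Cleaning loses a fraction $o(1)$ of the positive ones. Since $\gamma$ is arbitrary, Theorem 3.1(1) follows. □

## 6. Complexity for Weakly Stable Algorithms

In this section, we prove Theorem 3.1(3). For later use, we allow inputs with $N$ positive rows, where $N$ may exceed $n$.

**6.1. Corridors.** Fix a constant $r$, and consider a walk of rate $\varepsilon\ge\varepsilon_*$. Put
$$h=\lceil\log_2\ln\ln n\rceil,\qquad R_j=10^jr^3,\qquad T=2\lceil R_h/\varepsilon\rceil .$$
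Since $\log_210<4$, we have $T=o(d)$. For constant $p$, the probability in Lemma 2.4 is therefore at least $e^{-o(d)}$.

A *site* is a pair $(Z,t)$ of a box and a time in $\{0,\dots,T\}$. A *corridor* is a finite sequence of sites such that:

- it starts at time $0$ and ends at time $T$;
- every box lies in the unit cube and has volume between $v(r)$ and $v(-r)$;
- consecutive sites satisfy $\rho(Z,Z')\le r$ and $|t-t'|\le1$.

Suppose that certain finite point sets are designated as *witnesses*. A box is *rich* for an input if, after any $d/r$ or fewer points are deleted, the positive samples in the box still include a witness.

**Lemma 6.1.** *There are absolute constants $C_0,r_0$ such that the following hold for fixed $r\ge r_0$ and large $n$.*

*(a) Let $m\le e^rn$. With probability at least $1-e^{-d}$, there is no corridor in which every site $(Z,t)$ has $\mathrm{vol}\,Z\ge C_0(d/m)\ln r$ and contains no negative sample of $S_t$.*

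*(b) Let $N\le e^rn$. Suppose that, in every fixed box of volume at most $v(-r-1)$, the positive samples include on average at most $r^{-C_0d}$ witnesses. With probability at least $1-e^{-d}$, there is no corridor in which every site $(Z,t)$ has $Z$ rich for $S_t$.*

*Proof.* Give sites the distance $\rho(Z,Z')+\varepsilon|t-t'|$. The steps of a corridor have length at most $R_0$, and its ends are at distance at least $R_h$.

*Extracting a tree.* A $0$-tree is a site, which is its own root. A $j$-tree is an ordered pair of $(j-1)$-trees, called its halves, such that their roots are within distance $6R_{j-1}$ and sites in different halves are at distance at least $3R_{j-1}$. Its root is that of the first half.

We claim that if a corridor moves from a site $\xi$ to distance at least $R_j$, then it contains a $j$-tree with root $\xi$ lying within distance $R_j$ of $\xi$. This is clear for $j=0$. For $j\ge1$, let $\xi'$ be the first later site at distance at least $5R_{j-1}$ from $\xi$. That distance is at most $6R_{j-1}$, so the corridor afterwards moves at least $4R_{j-1}$ away from $\xi'$. The $(j-1)$-trees at $\xi$ and $\xi'$ form the required tree. Thus every corridor contains an $h$-tree, with $2^h$ sites, rooted at time $0$.

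*Counting trees.* Round the boxes by Lemma 2.1, inward for (a) and outward for (b). For the root use $\mathcal N([0,1]^d,\ln n)$. Then proceed downward. In each $j$-subtree, round the root of the second half using $\mathcal N(B,R_j)$, where $B$ is the rounded root box of the first half. The number of possible rounded trees is at most
$$(C\ln n)^{3d}\prod_{j=1}^h\big((T+1)(CR_j)^{3d}\big)^{2^{h-j}}\le r^{C_1d2^h}. \tag{4}$$

*Overlaps.* Fix one rounded tree. Its boxes have volume at most $V=v(-r-1)$. Sites in different halves of a $j$-subtree are at distance at least $2R_{j-1}$.

Say that a row *hits* $(Z,t)$ if its sample at time $t$ lies in $Z$. By (2), a row hits two such sites with probability at most
$$e^{-\varepsilon|t-t'|}\,\mathrm{vol}(Z\cap Z')+V^2\le2Ve^{-R_{j-1}}.$$
Here we used $V\le e^{-R_h}$, which holds because $R_h=o(\ln n)$.

Let $X$ be the number of sites hit by a row. Suppose that $X\ge2$ and that the smallest subtree containing these sites is a $j$-tree. Then $X\le2^j$, and the row hits one of the at most $2^{h+j}$ pairs separated at level $j$. Hence, for large $r_0$,
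$$\mathbf E\big[e^{r^2X}\mathbf 1_{X\ge2}\big]\le\sum_{j\ge1}2^{h+j+1}Ve^{r^22^j-R_{j-1}}\le2^he^{-r}\frac dn. \tag{5}$$

*Part (a).* We have $\Pr[X\ge1]\ge\mathbf EX-\mathbf E[X\mathbf 1_{X\ge2}]$ and $\mathbf EX\ge2^hC_0d\ln r/(em)$. By (5), the probability that no negative row hits any site is at most
$$\exp\big(-2^hd\,(C_0e^{-1}\ln r-1)\big).$$

*Part (b).* Let $Y$ be the sum of $X\mathbf 1_{X\ge2}$ over the positive rows. By (5), $\mathbf Ee^{r^2Y}\le e^{2^hd}$. Therefore
$$\Pr[Y>2^{h-1}d/r]\le\exp\big(-2^hd\,(r/2-1)\big).$$
If $Y\le2^{h-1}d/r$, then at least half of the sites are hit by at most $d/r$ rows with $X\ge2$. If these sites are rich, they contain witnesses on pairwise disjoint sets of rows. Different rows evolve independently, so this has probability at most $2^{2^h}r^{-C_0d2^{h-1}}$.

Choose $C_0$ large in terms of $C_1$, and then $r_0$ large. A union bound using (4) proves both parts. □

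**6.2. Two consequences.** An *$(s,\sigma,v)$-core* of a set $P$ is a subset $P^\circ$ with
$$|P^\circ|\ge s,\qquad |P\setminus P^\circ|\le\sigma,\qquad \mathrm{vol}\,P^\circ\le v .$$
An algorithm *achieves* $(s,\sigma,v)$ if the probability that its output has such a core does not tend to $0$.

**Lemma 6.2.** *Put $r_1=\max(r_0,\ell+1)$ and $v_0=C_0(d/m)\ln r_1$. Suppose that a weakly stable algorithm $A$ for* RANDOM_EX *finds an exclusive subset of size $k$ or more with probability not tending to $0$. Then $A$ achieves $(k-\eta d,\eta d,v_0)$ for every fixed $\eta>0$.*

*Proof.* Suppose not. Let $G$ be the event that the output is exclusive, has size at least $k$, and has no such core. For infinitely many $n$, its probability is bounded away from $0$. Apply Lemma 2.4 with $\sigma=\eta d$, and write $P_t=A(S_t)$.

On the resulting event, $\mathrm{vol}(P_t\cap P_{t+1})>v_0$. Choose a box $Z_t$ of volume $v_0$ inside $\mathrm{Rect}(P_t\cap P_{t+1})$. It contains no negative sample at time $t$ or at time $t+1$. At time $t$, join $Z_{t-1}$ to $Z_t$ in small steps through boxes of volume $v_0$ inside $\mathrm{Rect}(P_t)$.

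This gives a corridor of empty boxes with probability at least $e^{-o(d)}$, contrary to Lemma 6.1(a) with $r=r_1$. □

We need one more observation. Let $v\ge v(r)$ and $\mathrm{vol}\,Z\le v(-r-1)$. A subset of $Z$ of volume at most $v$ lies in a sub-box of volume $\min(v,\mathrm{vol}\,Z)$, which is within distance $2r+1$ of $Z$. Lemma 2.1 gives:

**(6)** Every subset of $Z$ of volume at most $v$ lies in one of at most $(Cr)^{3d}$ fixed boxes of volume at most $ev$.

**Lemma 6.3.** *Fix $r\ge r_0$. Let $N\le e^rn$, $v(r)\le v\le v(-r)$ and $s\ge4d/r$. If*
$$s\ln\frac{s}{2e^2Nv}\ge C_2\,d\ln r,$$
*then no weakly stable algorithm on $N$ positive rows achieves $(s,s/8,v)$.*

*Proof.* Let a witness be a set of $\lceil s/2\rceil$ points of volume at most $v$. By (6), the expected number of witnesses in $Z$ is at most $(Cr)^{3d}(2e^2Nv/s)^{s/2}$. For large $C_2$ this is at most $r^{-C_0d}$.

Suppose that some algorithm achieves $(s,s/8,v)$. Apply Lemma 2.4 with $\sigma=s/8$ to the event that a core exists. Consecutive cores $P_t^\circ,P_{t+1}^\circ$ share at least $3s/4$ points. Every box containing these points is rich at both times.

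Choose boxes $Z_t\supseteq P_t^\circ$ of volume $v$ in the cube. Join $Z_t$ to $Z_{t+1}$ in small steps through boxes of volume $v$ containing $P^\circ_t\cap P^\circ_{t+1}$. This gives a rich corridor with probability at least $e^{-o(d)}$, contrary to Lemma 6.1(b). □

*Proof of Theorem 3.1(3).* By Lemma 6.2 with $\eta=1$, an algorithm that reaches size $\kappa d$ achieves $((\kappa-1)d,d,v_0)$. For large $\kappa=\kappa(\lambda)$, this contradicts Lemma 6.3 with $r=r_1$ and $N=n$. □

## 7. Complexity for Stable Algorithms

In this section, we prove Theorem 3.2(2). Let $\ell$ be large in terms of $\gamma$. The constants in $O(\cdot)$ are now absolute. Put
$$k=\Big\lceil\frac{8(1+5\gamma)d}{\ell}\Big\rceil,\qquad b=\frac d{\ell^{1.2}},\qquad M=\lceil\ell\rceil,\qquad r=\exp(\ell^{1/4}).$$

**Lemma 7.1.** *Let $A$ be a stable algorithm on $N\le rn$ positive rows, with outputs of size at most $k$. Suppose that it achieves $(s,\sigma,v(z))$, where*
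$$s\ge2b,\qquad \sigma\ge d/r,\qquad \sigma':=(M+3)\sigma\le b/\ell,\qquad \ell/2\le z\le\ell^{1.1}.$$
*Put $\Delta=(1-\gamma)^2bz^2/(8d)$. Then some stable algorithm on at most $(M+1)N$ positive rows, with outputs of size at most $k$, achieves*
$$(s-b-\sigma',\ \sigma',\ v(z+\Delta)).$$

*Proof.* Write $v=v(z)$ and $v'=v(z+\Delta)$. Note that $\Delta\le\ell$. We work along an infinite set of $n$ for which the output has a core with probability at least some $p>0$.

*Step 1: construction of $M$ candidate algorithms.* There is a constant $\varepsilon>0$ such that
$$\Pr[|A(S)\triangle A(S^\varepsilon)|>\sigma]\le p^2/2$$
for all large $n$. Otherwise a diagonal sequence $\varepsilon_n\to0$ would violate stability. Choose an even constant $u$ with $(M+1)k(1-\varepsilon)^u\le b/2$.

Run a walk of rate $\varepsilon$ for $Mu$ steps. By Lemma 2.4, with probability bounded away from $0$, all outputs have cores and consecutive outputs differ in at most $\sigma$ points. Also, w.h.p. at most $b/(M+1)$ points of each output survive the next $u$ steps.

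Assume both events. Let $t_0=0$ and $P_0=A(S_0)$. For $j=1,\dots,M$, let $t_j$ be the first time after $t_{j-1}$ at which the output has at least $b$ points outside $P_0\cup\dots\cup P_{j-1}$. Let $P_j$ be that output. At time $t_{j-1}+u$, at most $b$ points of this union survive, while the output has at least $2b$ points. Hence $t_j\le t_{j-1}+u$. Put
$$Q_j=P_j\cap(P_0\cup\dots\cup P_{j-1}).$$
Then
$$\text{every }P_j\text{ has an }(s,\sigma,v)\text{-core }P_j^\circ,\qquad b\le|P_j\setminus Q_j|\le b+\sigma\quad(j\ge1). \tag{7}$$

There are boundedly many choices of $(t_1,\dots,t_M)$. By averaging, we can fix these times, and fix which rows are replaced at each step, so that (7) still has probability bounded away from $0$ for $P_j=A(S_{t_j})$.

The distinct samples occurring in $S_{t_0},\dots,S_{t_M}$ are now independent and uniform. Regard them, together with the seed, as one new input. It has at most $(M+1)N$ positive rows. Resampling this input resamples each $S_{t_j}$ at the same rate. So each $P_j$, and hence each $Q_j$, is a stable algorithm on the new input.

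We claim that some $Q_j$ achieves $(s-b-\sigma',\sigma',v')$. Suppose not. Let $G$ be the event that (7) holds and no $Q_j$ has such a core. Its probability is bounded away from $0$. Since $|Q_j|\ge s-b-\sigma$, the following holds on $G$:

**(8)** Every subset of $Q_j$ that omits at most $(M+2)\sigma$ points has volume greater than $v'$.

*Step 2: a rich corridor.* Let a witness be a set $W_0\cup\dots\cup W_M$ such that:

- $|W_j|\le k$ and $\mathrm{vol}\,W_j\le v$ for all $j$;
- for $j\ge1$, the old part $O_j=W_j\cap(W_0\cup\dots\cup W_{j-1})$ has volume greater than $v'$;
- for $j\ge1$, the number $b_j=|W_j\setminus O_j|$ satisfies $|b_j-b|\le\sigma'$.

On $G$, put $Z=\mathrm{Rect}(P_0^\circ\cup\dots\cup P_M^\circ)$. Let $F$ be any set of at most $d/r\le\sigma$ points, and put $W_j=P_j^\circ\setminus F$. Then $O_j\subseteq Q_j$. A point of $Q_j\setminus O_j$ lies in $F$ or in some $P_a\setminus P_a^\circ$, so there are at most $(M+2)\sigma$ such points. By (8), $\mathrm{vol}\,O_j>v'$. By (7), $b-2\sigma\le b_j\le b+\sigma'$. Thus $Z$ is rich.

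Now take $F=\emptyset$. By (1), adding $W_j$ multiplies the volume of the hull by at most $v/v'=e^\Delta$. Hence
$$v(r)\le v'<\mathrm{vol}\,Z\le ve^{M\Delta}\le v(-r).$$

Apply Lemma 2.4 to the new input, with rate $\varepsilon_*$, event $G$, algorithm $P_1$ and tolerance $\sigma$. Mark the objects at the next time by a tilde. The set $P_0^\circ\cap P_1^\circ\cap\tilde P_1^\circ$ lies in $Z\cap\tilde Z$ and omits at most $4\sigma$ points of $Q_1$. By (8), $\mathrm{vol}(Z\cap\tilde Z)>v'$. Then (2) gives
$$\rho(Z,\tilde Z)\le2(M+1)\Delta\le r.$$
So a rich corridor exists with probability at least $e^{-o(d)}$.

*Step 3: witnesses are rare.* Let $N'\le(M+1)rn\le e^rn$ be the number of positive rows. Fix a box of volume at most $v(-r-1)$. By (6), the expected number of choices of $W_0$ in this box is at most
$$(Cr)^{3d}(1+ev)^{N'}\le(Cr)^{3d}e^d.$$

Fix the rows and the positions of $W_0,\dots,W_{j-1}$. There are at most $(eM)^k$ choices of $O_j$ and at most $k$ choices of $b_j$. The remaining rows are independent and uniform. By Lemma 2.2 applied to $\mathrm{Rect}(O_j)$, the expected number of choices of $W_j$ is at most
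$$k\,(eM)^k\max_{b_j}\Big(\frac{eN'v}{b_j}\Big)^{b_j}\exp\sqrt{8db_j\Delta}. \tag{9}$$
Here $|b_j-b|\le b/\ell$, and
$$\ln\frac{eN'v}{b_j}\le-z+O(\ell^{1/4}),\qquad \sqrt{8db_j\Delta}=(1-\gamma)z\sqrt{bb_j},\qquad \ln\big(k(eM)^k\big)=O(b\ell^{1/4}).$$
So the logarithm of (9) is at most
$$-\gamma bz+O(b\ell^{1/4})\le-\tfrac14\gamma d\,\ell^{-0.2}.$$
Multiplying over $j=1,\dots,M$, the expected number of witnesses is at most
$$(Cr)^{3d}e^d\exp\big(-\tfrac14\gamma d\,\ell^{0.8}\big)\le r^{-C_0d},$$
because $\ln r=\ell^{1/4}$. Lemma 6.1(b) now contradicts Step 2. □

*Proof of Theorem 3.2(2).* Suppose that a stable algorithm finds an exclusive subset of size $k$ or more with probability not tending to $0$. Keep only the first $k$ samples of each output, in row order. This preserves exclusiveness and at most doubles the difference between two outputs. By Lemma 6.2 with $\eta=1/r$, the resulting algorithm achieves
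$$(k-d/r,\ d/r,\ v(z_0)),\qquad z_0=\ell-\ln(C_0\ln r_1)=\ell-O(\ln\ln\ell).$$

Apply Lemma 7.1 repeatedly as long as $z\le\ell^{1.1}$. In each round $\Delta/z\le\ell^{-0.1}$, so
$$\frac1z-\frac1{z+\Delta}\ge\frac{(1-\gamma)^3b}{8d}.$$
The total decrease of $1/z$ is less than $1/z_0$. Hence the number $J$ of completed rounds always satisfies
$$Jb\le\frac{8(1+4\gamma)d}{\ell},\qquad J\le9\ell^{0.2}.$$

We check that the hypotheses of the lemma persist. We have $(M+3)^{J+1}=\exp(O(\ell^{0.2}\ln\ell))\le\sqrt r$. Thus $N\le rn$ and $\sigma'\le d/\sqrt r\le b/\ell$. Moreover,
$$s\ge k-d/r-Jb(1+1/\ell)\ge\gamma d/\ell\ge2b.$$

The process therefore ends with $z>\ell^{1.1}$, after a number of rounds that is bounded independently of $n$. We obtain a stable algorithm on $N\le rn$ positive rows that achieves $(s,s/8,v)$ with $s=\gamma d/\ell$ and $v=v(\ell^{1.1})$. For these values,
$$s\ln\frac s{2e^2Nv}\ge\tfrac12\gamma d\,\ell^{0.1}\ge C_2\,d\ln(\ell^2).$$
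This contradicts Lemma 6.3 with $\ell^2$ in place of $r$. Since $\gamma$ is arbitrary, the theorem follows. □

## 8. Conclusion

We analyzed the subclass problem for uniformly random samples with $n^\alpha\le d\le n^{1-\alpha}$ and a fixed class ratio $\lambda\ge1$. Subclasses of size of order $d\ln\ln n$ exist, but weakly stable algorithms reach only order $d$. For stable algorithms the threshold is $(8+o(1))d/\ln\lambda$ as $\lambda\to\infty$, and greedy growth of one rectangle attains it. In this sense the difficulty found in [1] is not confined to worst-case instances.

These bounds do not cover all polynomial-time algorithms, and there are easy problems on which stable algorithms fail [17]. We have not determined the leading constant for a fixed ratio such as $\lambda=1$. We also have not shown that the constant 8 holds for all weakly stable algorithms.
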